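# Training Over-Parametrized Neural Networks Through a Jump

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast algorithms for wide sparse networks update only the neurons that fire. Sparsity can come from the shifted ReLU $\max\{x-b,0\}$ or from the thresholded ReLU $x\mathbf 1[x>b]$, which jumps at $b$. The two have the same derivative away from $b$, and hence the same neural tangent kernel. We ask whether a thresholded layer can be trained by updating only its firing neurons.

For the Gauss-Newton method on orthogonal inputs, we find a sharp threshold $b_*\approx2.68$. Below it, the method interpolates exactly after an explicit number of steps. Above it, the error grows geometrically. In particular, the algorithm of Song, Zhang and Zhang is unstable on every dataset if its last layer is thresholded. Small steps are no general remedy. For every $b>0$ and every nonnegative backward rule that ignores silent neurons, gradient descent on typical data drives the loss from order one to the order of the width. This is tight: a rule that reaches an arbitrarily small distance below the threshold trains on all data.

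## 1 Introduction

A wide network whose neural tangent kernel (NTK) is positive definite can be trained to zero loss by gradient descent [JGH18, DZPS19] or by the Gauss-Newton method [ZMG19, CGH+19, BPSW21]. If few neurons fire on each input, the steps are also cheap, because the backward pass touches only those neurons [SYZ21].

Song, Zhang and Zhang [SZZ24] use sparsity to train the last layer of a deep network. Their frozen layers use the thresholded activation
$$\sigma(x)=x\,\mathbf 1[x>b].$$
In the conference version, the trained layer used $\sigma$ as well. The revised version replaces it by $\max\{x-b,0\}$, which makes the output continuous in the weights. This changes neither the Jacobian nor the NTK, and only a vanishing fraction of neurons cross the threshold during training. So the replacement may look like a convenience of the proof. This leads to our question:

> *Can a wide layer with a jump be trained by updating only the neurons that fire?*

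We show that the standard methods fail in general, however wide the layer is. We also show how little has to change for gradient descent to succeed. The two closest works concern surrogate gradients for discontinuous activations.

- Eilers, Memmesheimer and Goedeke [EMG24] define a kernel that pairs the true derivative of an activation with the function used in the backward pass. Our kernel $K$ in Section 2 is an instance of theirs. Their training theorem assumes a smooth activation and a positive definite kernel.
- The preprint [TK26] studies low-bit training through kernels generated by the jumps. It constructs small datasets with the same loss function on which straight-through training has opposite outcomes.

Our lower bound covers a whole class of backward rules, on typical data and with arbitrary labels, and we match it with a construction. To our knowledge, the Gauss-Newton method has not been analyzed across a jump before.

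### 1.1 Our Results

We train one layer of width $m$ on $n$ fixed unit inputs $u_i$, which may be the normalized outputs of frozen layers. Let $p$ be the standard Gaussian density and $P$ its upper tail. About $k:=mP(b)$ neurons fire on each input. We write $e_t\in\mathbb R^n$ for the training error at step $t$, and $\|x\|_n:=\|x\|_2/\sqrt n$. Section 2 gives the full setup.

The Gauss-Newton method is governed by
$$\kappa:=\frac{b\,p(b)}{2P(b)},$$
which increases from $0$ to $\infty$ with $b$.

**Theorem 1.1 (Sharp threshold for Gauss-Newton).**

*(a) Fix orthonormal inputs, labels, and $b$ with $\kappa=4\cos^2\varphi$, where $\varphi\in(0,\pi/2)$ and $\pi/\varphi$ is not an integer. With probability tending to $1$ as $m\to\infty$, the first $t$ with $e_t=0$ is $\lfloor\pi/\varphi\rfloor$.*

*(b) For every $\kappa_0>4$ there is $\epsilon>0$ with the following property. Suppose that $\kappa\ge\kappa_0$ and $\sum_{j\ne i}|\langle u_i,u_j\rangle|\le\epsilon$ for all $i$. Then for any labels, with probability $1-O_{\kappa_0}(nk^{-1/4})$, there is $T$ such that*
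$$\|e_t\|_\infty\ge\frac18\Big(\frac{2\kappa}{\kappa_0}\Big)^t\|e_0\|_\infty\quad\text{for all }t\le T,\qquad \|e_T\|_\infty\ge\frac{\epsilon\sqrt k}{16(1+b)}.$$
*This also holds if each Gram system is solved with relative $\ell_\infty$ residual at most $\epsilon$.*

The value $\kappa=4$ corresponds to $b_*\approx2.68$, where about $0.37\%$ of the neurons fire. Part (b) lets $b$ grow with $m$, so it applies to the deep network of [SZZ24].

**Corollary 1.2 (Deep networks).** *Fix $\gamma\in(0,1)$, a depth $L\ge2$, distinct unit data points and labels. Take the network of [SZZ24] with $b=\sqrt{2\gamma\log m}$, and use the thresholded activation in the last layer too. With probability tending to $1$ as $m\to\infty$, the Gauss-Newton errors satisfy*
$$\|e_t\|_\infty\ge\tfrac1{10}\big(\tfrac\gamma3\log m\big)^t\|e_0\|_\infty$$
*until they reach $m^{(1-\gamma)/2-o(1)}$.*

With the continuous activation, the same algorithm divides the error by at least $3$ in each step [SZZ24]. So the change of activation was necessary.

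One may next try small steps, and replace the derivative $\mathbf 1[x>b]$ by another function. A *backward rule* is a bounded function $s$ that is a Lipschitz function plus a finite linear combination of steps $\mathbf 1[x>t_l]$. We call $s$ *sparse* if $s\ge0$, $s\not\equiv0$, and $s=0$ on $(-\infty,b]$. Ordinary backpropagation is a sparse rule.

**Theorem 1.3 (Every sparse rule is unstable).** *For every $b>0$ and every sparse rule $s$ there is $d_0$ with the following property. Let $d\ge d_0$, and let $\nu$ be an atomless distribution on $S^{d-1}$ whose support contains all nonnegative unit vectors. For every $\delta>0$ there are $c,C>0$ such that the following holds for all $n\ge C$, $m\ge Cn^2$ and step sizes $0<\eta\le c$.*

*Draw the inputs independently from $\nu$, and choose any labels in $[-1,1]$ before the initialization. With probability at least $1-\delta$, gradient descent has $\|e_0\|_n\le C$, and there is $T$ such that*
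$$\|e_t\|_n\ge c(1+c\eta)^t\quad\text{for all }t\le T,\qquad \|e_T\|_n\ge c\sqrt m .$$

The uniform distribution is one example of $\nu$. Extra width only makes the lower bound on the error larger. Our last theorem shows that the support condition on $s$ cannot be relaxed at all.

**Theorem 1.4 (Any margin suffices).** *For every $b>0$ and $\zeta\in(0,1]$ there is a smooth rule $s\ge0$, equal to $\mathbf 1[x>b]$ outside $[b-\zeta,b+\zeta]$, with the following properties.*

*For all inputs with $u_i\ne\pm u_j$, in any dimension, its kernel matrix $\mathbf K$ has $\lambda:=\lambda_{\min}(\mathbf K)/n>0$. Moreover, for every $\delta>0$ there are $c,C>0$, depending only on $b,\zeta,\delta$, such that the following holds. If the labels lie in $[-1,1]$, $0<\eta\le c$ and $m\ge Cn^2\lambda^{-6}\log^6m$, then with probability at least $1-\delta$ gradient descent satisfies*
$$\|e_t\|_n\le(1-\eta\lambda)^t\|e_0\|_n+\frac{C\sqrt{n\log m}}{\lambda^{3/2}m^{1/4}}\qquad\text{for all }t\le\frac{\log m}{\eta\lambda}.$$

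This rule does not depend on the data. At initialization it touches $mP(b-\zeta)\le e^{\zeta(1+b)}k$ neurons per input in expectation, so it keeps almost all of the sparsity.

### 1.2 Related Work

**Thresholded Activations.** The activation $\sigma$ is also called JumpReLU and is used in sparse autoencoders. Rajamanoharan et al. [RLS+24] observe that the jump adds a density term to the derivative of the expected loss. They train the threshold with a pseudo-derivative supported on a window around it. The idea of a window is thus not new. Theorems 1.3 and 1.4 show that a window is necessary and sufficient for the weights in our setting.

**Surrogate Gradients.** Replacing the derivative in the backward pass is known as straight-through estimation [BLC13]. Yin et al. [YLZ+19] show, for a two-layer model with Gaussian inputs, that the identity surrogate is unstable near some local minima. Gygax and Zenke [GZ24] show that surrogate and true gradients can have opposite signs.

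**Positive Definite Kernels.** The link between positive definiteness and power series coefficients is due to Schoenberg [Sch42]. We use it through finite differences, in the spirit of Horn [Hor69]. Localizing a spectral multiplier with the wave equation is a method of Cheeger, Gromov and Taylor [CGT82].

**Roadmap.** Section 2 defines the model, Section 3 explains the ideas, and Section 4 discusses limitations and open problems. The appendix contains the proofs.

## 2 Preliminaries

### 2.1 Notations

Let $g\sim\mathcal N(0,1)$. We use the standard bounds $\max\{b,2/3\}\le p(b)/P(b)\le1+b$, and $\mathbb E\,\sigma(g)^j=\Theta((1+b)^jP(b))$ for fixed $j\ge1$.

Let $h_q$ be the orthonormal Hermite polynomials, and put $\hat s_q:=\mathbb E[s(g)h_q(g)]$. We use the following classical facts (see [Sze75]):

- $h_q'=\sqrt q\,h_{q-1}$ and $-h_q''+xh_q'=qh_q$.
- $\int_t^\infty h_q\,p=p(t)h_{q-1}(t)/\sqrt q$ for $q\ge1$.
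- $|h_q(x)|\le2e^{x^2/4}$ (Cramér's inequality).
- For fixed $x$, as $q\to\infty$,
$$h_q(x)=\Big(\frac2{\pi q}\Big)^{1/4}e^{x^2/4}\Big(\cos\big(x\sqrt q-\tfrac{q\pi}2\big)+O(q^{-1/2})\Big).\tag{1}$$

### 2.2 Problem Setup

**Architecture.** Let $m\ge2$, let $u_1,\dots,u_n\in S^{d-1}$, and put $\rho_{ij}:=\langle u_i,u_j\rangle$. With $g_{ri}(t):=\langle w_r(t),u_i\rangle$ and labels $y\in\mathbb R^n$, the predictions and errors are
$$f_{t,i}:=\frac1{\sqrt k}\sum_{r=1}^ma_r\,\sigma(g_{ri}(t)),\qquad e_t:=f_t-y .$$

**Initialization.** The weights $w_r(0)\sim\mathcal N(0,I_d)$ and the uniform signs $a_r\in\{\pm1\}$ are independent. The signs are not trained.

**Updates.** Both algorithms have the form
$$w_r(t+1)=w_r(t)+\frac{a_r}{\sqrt k}\sum_{j=1}^n\alpha_{t,j}\,s(g_{rj}(t))\,u_j .\tag{2}$$
Gradient descent on the mean squared loss takes $\alpha_t=-\eta e_t/n$. The Gauss-Newton method takes $s=\mathbf 1[x>b]$ and solves $G_t\alpha_t=-e_t$. Its Gram matrix is
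$$(G_t)_{ij}=\rho_{ij}\,|S_i(t)\cap S_j(t)|/k,\qquad S_i(t):=\{r:g_{ri}(t)>b\}.$$
In both cases we write $\theta_t:=\sum_{t'<t}\alpha_{t'}$.

**Kernel.** Let $\mu$ be Lebesgue measure on $(b,\infty)$ plus an atom of mass $b$ at $b$. Then $\sigma(x)=\int\mathbf 1[x>z]\,\mu(dz)$. For $\rho\in[-1,1]$, define
$$F(\rho):=\int\mathbb E\Big[s\big(\rho z+\sqrt{1-\rho^2}\,g\big)\Big]p(z)\,\mu(dz),\qquad K(\rho):=\frac{\rho F(\rho)}{P(b)}.$$
Let $\mathbf K:=(K(\rho_{ij}))_{ij}$ and $M:=\sup|K|<\infty$. For $|\rho|<1$, Mehler's formula gives
$$F(\rho)=\sum_{q\ge0}F_q\rho^q,\qquad F_q=\hat s_q\hat\mu_q,\qquad \hat\mu_q:=\int h_q\,p\,d\mu .\tag{3}$$
Cramér's inequality justifies the termwise integration and shows that $\hat\mu_q$ is bounded. For $q\ge1$,
$$\hat\mu_q=p(b)\big(h_{q-1}(b)/\sqrt q+b\,h_q(b)\big),\qquad \hat\sigma_q=\hat\mu_{q-1}/\sqrt q .\tag{4}$$

## 3 Technical Overview

### 3.1 The Gauss-Newton Method

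**Few Crossings, Large Effect.** For fixed $b$, a step of size one moves pre-activations by about $k^{-1/2}$. About $\sqrt k$ neurons cross the threshold, and each changes the output by $b/\sqrt k$. These changes have a common sign, so their sum is of order one at every width.

**Only New Extremes Count.** On a single input, a neuron that falls silent is never updated again. Further neurons fall silent only when $\theta_t$ reaches a new maximum or minimum. This gives
$$f_t-f_0\approx\theta_t+\kappa\Big(\max_{t'\le t}\theta_{t'}+\min_{t'\le t}\theta_{t'}\Big).$$
The Gauss-Newton step accounts only for the first term, and the errors obey $|e_{t+1}|\approx\kappa(|e_t|-|e_{t-1}|)_+$. For $\kappa<4$ the characteristic roots are complex, and the sequence hits zero. For $\kappa>4$ they are real, and it grows.

### 3.2 Gradient Descent

**Sparse Rules Have Indefinite Kernels.** If $s$ has a jump, the coefficients $F_q$ are not absolutely summable, although $F$ is bounded. If $s$ is continuous and sparse, then $F(\rho)>F(1)$ for $\rho$ near $1$. In both cases some $F_q$ is negative.

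**Linear Response by Monotonicity.** The network has no Taylor expansion across the jump. But $\sigma$ is monotone, so we can bound each neuron between two quantities that depend only on its initial weights and a point of a net. This controls all update sequences at once. A standard invariant cone argument then follows the unstable direction up to error $\sqrt m$.

**Smoothing with the Wave Equation.** If $\hat s_q$ is a nonnegative multiple of $\hat\mu_q$, then $F_q\ge0$. Ornstein-Uhlenbeck smoothing of $\mu$ has this property, but it spreads $s$ over the whole line. We smooth with the corresponding wave equation, which propagates at finite speed.

## 4 Discussion and Future Directions

Two layers with the same Jacobian and the same NTK can behave in opposite ways at every large width. For a fixed nonnegative backward rule, stability on all data requires updating some silent neurons, and an arbitrarily thin band of them is enough. Our results leave the following questions open.

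**Correlated Inputs.** The threshold $\kappa=4$ is proved sharp for orthogonal inputs. What replaces it for a general Gram matrix?

**Small Steps in the Deep Network.** Theorems 1.3 and 1.4 keep $b$ fixed. The hidden vectors of the random network of [SZZ24] need not satisfy the support assumption of Theorem 1.3. Does a small step size suffice for them?

**Other Algorithms and Later Times.** Theorem 1.3 fixes the rule before the number of samples. It does not cover rules tuned to the dataset, or algorithms that freeze every neuron lying near the threshold on some input. We also do not describe what happens after the error reaches order $\sqrt m$, or whether the rule of Theorem 1.4 eventually reaches zero error.

# Appendix

**Roadmap.** Section A proves Theorem 1.1 and Corollary 1.2. Section B determines the signs of the kernel coefficients. Section C relates training to the kernel and proves Theorems 1.3 and 1.4.

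## A Analysis of the Gauss-Newton Method

In this section $s=\mathbf 1[x>b]$, $C$ denotes absolute constants, $\epsilon$ is small, and $\sum_{j\ne i}|\rho_{ij}|\le\epsilon$ for all $i$.

### A.1 Technical Lemmas

Define the offsets $x_{ri}(t):=\sqrt k\,(g_{ri}(t)-b)$, and let $v_*:=\epsilon\sqrt k/(1+b)$. For a sign $a$ and an interval $I$, let
$$N_{i,a}(I):=\frac b{\sqrt k}\,\#\{r:a_r=a,\ x_{ri}(0)\in I\}.$$

**Lemma A.1 (Initialization).** *With probability $1-O_\epsilon(nk^{-1/4})$, for all $i$ we have $|e_{0,i}|\ge k^{-1/4}$, $|S_i(0)|=(1\pm\epsilon)k$, and*
$$\big|N_{i,a}(I)-\kappa|I|\big|\le C\epsilon\kappa v$$
*for both signs $a$, all $v\in[k^{-1/4},v_*]$ and all intervals $I\subseteq[-3v,3v]$.*

*Proof.* The sum $f_{0,i}$ has variance $\Omega(1)$ and Berry-Esseen error $O(k^{-1/2})$, which gives the first claim. The second follows from Chebyshev's inequality.

For the third, it suffices to treat $v=2^lk^{-1/4}\le2v_*$ with $l\ge0$. Split $[-3v,3v]$ into $\lceil1/\epsilon\rceil$ equal cells. On the corresponding range of pre-activations, the Gaussian density is $(1\pm C\epsilon)p(b)$. So each cell $I$ has
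$$\mathbb E\,N_{i,a}(I)=(1\pm C\epsilon)\kappa|I|,\qquad \operatorname{Var}N_{i,a}(I)\le\frac b{\sqrt k}\,\mathbb E\,N_{i,a}(I).$$
Since $b\le3\kappa$, a deviation of $\epsilon\kappa|I|$ from the mean has probability at most $C/(\epsilon^3v\sqrt k)$. Take a union bound over cells, scales, signs and inputs. A general interval lies between two unions of cells that differ by at most two cells. ∎

**Lemma A.2 (Response formula).** *Assume the event of Lemma A.1. Let $\alpha_0,\dots,\alpha_{t-1}$ be arbitrary, with $\sum_{t'<t}\|\alpha_{t'}\|_\infty\le v$ for some $v\in[k^{-1/4},v_*]$. Suppose that for each $i$, the set $\{\theta_{t',i}:t'\le t\}$ is covered by $\ell$ intervals of length $\epsilon v$. Then $\|G_t-I\|_{\infty\to\infty}\le C\epsilon$, and*
$$f_{t,i}-f_{0,i}=\theta_{t,i}+\kappa\Big(\max_{t'\le t}\theta_{t',i}+\min_{t'\le t}\theta_{t',i}\Big)\pm C\ell\epsilon(1+\kappa)v .$$

*Proof.* Fix $i$ and drop it from the notation. By (2), step $t'$ adds $a_r\alpha_{t'}\mathbf 1[x_r(t')>0]$ to $x_r$, plus a cross term from the other inputs. The absolute values of the cross terms sum to at most $\epsilon v$. Hence every offset moves by at most $2v$.

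At most $C\kappa v\sqrt k/b\le C\epsilon k$ neurons have $|x_r(0)|\le2v$, and all others keep their state. So $|S_i(t)|=(1\pm C\epsilon)k$. Together with the assumption on $\rho_{ij}$, this gives the bound on $G_t$.

Write $\sigma(x)=(x-b)_++b\mathbf 1[x>b]$. The first part contributes
$$\frac1k\sum_ra_r\big(x_r(t)_+-x_r(0)_+\big)$$
to $f_t-f_0$. A summand equals $\theta_t\pm\epsilon v$ if $x_r(0)>2v$, vanishes if $x_r(0)<-2v$, and has size at most $2v$ otherwise. So this part equals $\theta_t\pm C\epsilon v$.

For the second part, call $r$ exceptional if $|x_r(0)+a_r\theta_{t'}|\le\epsilon v$ for some $t'\le t$. For each sign, the exceptional initial offsets lie in $\ell$ intervals of length $3\epsilon v$. These neurons therefore have total weight at most $C\ell\epsilon\kappa v$ in $N_{i,\pm1}$.

Any other neuron fires until the first time $t'$ with $x_r(0)+a_r\theta_{t'}<0$. This quantity is then below $-\epsilon v$, so the cross terms cannot make the neuron fire again by time $t$. Thus it fires at time $t$ if and only if
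$$x_r(0)>\max_{t'\le t}(-a_r\theta_{t'}).\tag{5}$$
Up to the exceptional neurons, the second part contributes
$$N_{i,-1}\big((0,\max\theta_{t'}]\big)-N_{i,+1}\big((0,-\min\theta_{t'}]\big).$$
Lemma A.1 completes the proof. ∎

### A.2 Finite Termination

*Proof of Theorem 1.1(a).* For orthonormal inputs, $G_t$ is diagonal and there are no cross terms. So we may assume $n=1$. Define
$$\bar\theta_0=0,\qquad\bar\theta_{t+1}=1-\kappa\Big(\max_{t'\le t}\bar\theta_{t'}+\min_{t'\le t}\bar\theta_{t'}\Big).$$
With probability tending to $1$, we have $k^{-1/4}\le|e_0|\le k^{1/4}$. Apply Lemma A.2 inductively, with $v=O_{t,\kappa}(|e_0|)$, $\ell=t+1$ and arbitrarily small $\epsilon$. Since $\theta_{t+1}=\theta_t-e_t/G_t$, this shows that $\theta_t/(-e_0)\to\bar\theta_t$ in probability for each fixed $t$.

Let $T:=\lfloor\pi/\varphi\rfloor\ge2$ and $d_t:=\kappa^{t/2}\sin((t+1)\varphi)/\sin\varphi$. Then
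$$d_{-1}=0,\qquad d_0=1,\qquad d_{t+1}=\kappa(d_t-d_{t-1}).$$
We have $d_t>0$ for $0\le t<T$, and $d_T<0$. The recurrence therefore gives $d_0<\dots<d_{T-2}$ and $0<d_{T-1}<d_{T-2}$.

We claim that $\bar\theta_{t+1}-\bar\theta_t=(-1)^td_t$ for $t<T$. This holds for $t=0$. Suppose that it holds before time $t$. Then the earlier steps alternate in sign and grow in length, so the last two iterates are always the extremes. With $\bar\theta_{-1}:=0$, we get
$$\bar\theta_{t+1}-\bar\theta_t=-\kappa(\bar\theta_t-\bar\theta_{t-2})=(-1)^t\kappa(d_{t-1}-d_{t-2})=(-1)^td_t .$$

Hence, with probability tending to $1$, we have $e_t\ne0$ for $t<T$, and $\theta_T$ lies strictly between $\theta_{T-2}$ and $\theta_{T-1}$. Without cross terms, (5) holds for every neuron. So the last step changes no neuron's state. It therefore changes the output by exactly $G_{T-1}\alpha_{T-1}=-e_{T-1}$, which gives $e_T=0$. ∎

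### A.3 Geometric Growth

*Proof of Theorem 1.1(b).* We work on the event of Lemma A.1, and all norms are $\ell_\infty$ norms. Whenever $\|G_t-I\|\le C\epsilon$, the exact or inexact solve gives $\|\alpha_t+e_t\|\le C\epsilon\|e_t\|$. This holds at $t=0$. Put
$$z_t:=\theta_t+\frac{e_0}{1+2\kappa},\qquad Y_t:=\max_{t'\le t}\|z_{t'}\|,\qquad H_t:=\max_{t'\le t}z_{t'}+\min_{t'\le t}z_{t'},$$
where $H_t$ is defined coordinatewise. Since $\kappa>4$, we have $Y_0\le\|e_0\|/9$ and $\|e_0\|/2\le Y_1\le2\|e_0\|$.

Let $t\ge1$. Suppose that $Y_{t'}\ge2Y_{t'-1}$ for $1\le t'\le t$, and that $4Y_t\le v_*$. Then
$$\sum_{t'<t}\|\alpha_{t'}\|\le4Y_t=:v,\qquad v\ge k^{-1/4}.$$
All $z_{t'}$ with $t'\le t-\log_2(1/\epsilon)$ have norm at most $\epsilon Y_t$. So Lemma A.2 applies with $\ell=O(\log(1/\epsilon))$. With $\epsilon'=C\epsilon\log(1/\epsilon)$, it gives
$$\|e_t-z_t-\kappa H_t\|\le\epsilon'\kappa Y_t .$$
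In particular $\|e_t\|\le C\kappa Y_t$. Since $z_{t+1}=z_t+\alpha_t$, we get $\|z_{t+1}+\kappa H_t\|\le2\epsilon'\kappa Y_t$.

Some coordinate $i$ has $|z_{t,i}|=Y_t$. For this coordinate, $|H_{t,i}|\ge Y_t-Y_{t-1}\ge Y_t/2$. Choose $\epsilon$ so that $2\epsilon'\le1/2-2/\kappa_0$. Then
$$Y_{t+1}\ge(2\kappa/\kappa_0)\,Y_t\ge2Y_t ,$$
which continues the induction. Moreover,
$$\|e_t\|\ge\tfrac12\|\alpha_t\|\ge\tfrac12(Y_{t+1}-Y_t)\ge\tfrac14Y_{t+1}\ge\tfrac18(2\kappa/\kappa_0)^t\|e_0\| .$$
Let $T\ge0$ be the first time with $4Y_{T+1}>v_*$. Then $\|e_T\|\ge Y_{T+1}/4\ge v_*/16$. ∎

*Proof of Corollary 1.2.* Let $Z_b:=\mathbb E\,\sigma(g)^2$. After rescaling its weights to standard Gaussians, a hidden layer of [SZZ24] is the map
$$x\mapsto\|x\|_2\,\sigma\big(Wx/\|x\|_2\big)\big/\sqrt{mZ_b}.$$
It multiplies the squared norm by a factor with mean $1$ and variance $O(1/k)$. So all hidden norms tend to $1$ in probability.

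Suppose that two inputs of a layer have correlation $\rho\le\rho_0$, where $\rho_0\in(0,1)$ is a constant. Let $U,V$ be standard Gaussians with correlation $\rho$. Since $\sigma(U)\sigma(V)\le\sigma((U+V)/2)^2$, we have
$$\frac{\mathbb E[\sigma(U)\sigma(V)]}{Z_b}\le\frac{Z_{b'}}{Z_b}\to0,\qquad b':=b\sqrt{2/(1+\rho_0)} .$$
The outputs are nonnegative, so their correlation tends to $0$ in probability by Markov's inequality. By induction over the layers, the normalized inputs of the last layer satisfy the assumption of Theorem 1.1(b) with probability tending to $1$.

The output of the deep network on data point $i$ is $c_if_{t,i}$, where $c_i=(1+o(1))\sqrt{P(b)/Z_b}$ does not depend on the last layer. Gauss-Newton iterates do not change when an output and its label are multiplied by the same number. We apply Theorem 1.1(b) with labels $y_i/c_i$ and $\kappa_0=6$. It remains to note that $\kappa\ge b^2/2=\gamma\log m$, $k=m^{1-\gamma-o(1)}$ and $c_i=m^{-o(1)}$. ∎

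## B Signs of the Kernel Coefficients

### B.1 Sparse Rules

**Lemma B.1.** *If $s$ is sparse, then $F_q<0$ for some $q$.*

*Proof.* Suppose that all $F_q\ge0$. Then $F$ is nondecreasing on $[0,1)$. Since $F$ is bounded, we also have $\sum_qF_q<\infty$.

**Case 1: $s$ is continuous.** Then $s(b)=0$, $F$ is continuous on $[-1,1]$, and $F(1)=\int s\,p$. The symmetry of the bivariate Gaussian density gives
$$F(\rho)-F(1)=\int_b^\infty s(x)p(x)\Big[\frac{b\,p(z)}{\sqrt{1-\rho^2}}-P(z)\Big]dx,\qquad z:=\frac{\rho x-b}{\sqrt{1-\rho^2}} .$$
For $x\ge b$ we have $z\ge-b\sqrt{(1-\rho)/(1+\rho)}$, which is at least $-1$ when $\rho$ is close to $1$. The ratio $P/p$ is decreasing, and $P(-1)/p(-1)<4$. So the bracket is positive for all $x\ge b$ once also $\sqrt{1-\rho^2}<b/4$. Then $F(\rho)>F(1)$, a contradiction.

**Case 2: $s$ has a jump.** Write $s=s^0+\sum_lc_l\mathbf 1[x>t_l]$, where $s^0$ is Lipschitz, $c_l\ne0$, and the $t_l\ge b$ are distinct. We have $\sum_qq(\hat s^0_q)^2=\mathbb E[(s^0)'(g)^2]<\infty$. By (1) and (4), $\hat\mu_q=O(q^{-1/4})$. The Cauchy-Schwarz inequality then gives $\sum_q|\hat s_q^0\hat\mu_q|<\infty$.

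For $q$ divisible by $4$, (1) and (4) give
$$F_q-\hat s^0_q\hat\mu_q=\frac{Q(\sqrt q)}q+O(q^{-3/2}),\qquad Q(\omega):=\cos(b\omega)\sum_lc_l'\sin(t_l\omega),$$
with nonzero constants $c_l'$. Since the $t_l$ are distinct and positive, $Q$ is a nonzero trigonometric polynomial. So $Q^2$ is a positive constant plus finitely many oscillating terms, and $\int_1^\infty Q(\omega)^2\,d\omega/\omega=\infty$.

The derivative of $Q(\sqrt x)^2/x$ is $O(x^{-3/2})$. Hence $\sum_{4\mid q}Q(\sqrt q)^2/q=\infty$ as well. Since $Q$ is bounded, $\sum_q|F_q|=\infty$, a contradiction. ∎

For example, ordinary backpropagation has $F_3=p(b)^2(b^2-1)(b^4-2b^2-1)/6$. This is negative for $1<b^2<1+\sqrt2$.

### B.2 A Rule with a Thin Margin

**Lemma B.2.** *For every $\zeta\in(0,1]$ there is a smooth rule $s\ge0$, equal to $\mathbf 1[x>b]$ outside $[b-\zeta,b+\zeta]$, such that all $F_q\ge0$ and infinitely many are positive.*

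*Proof.* Let $c_0:=(b+4)^2/4$. Let $S_q$ solve $S_q''=(c_0-q)S_q$ with $S_q(0)=0$ and $S_q'(0)=1$. For $\chi\in C_c^\infty(\mathbb R)$, the coefficients $\hat\chi_q$ decay faster than any power of $q$. So
$$U(\tau,x):=e^{-x^2/4}\sum_qS_q(\tau)\hat\chi_qh_q(x)$$
can be differentiated termwise. It solves $U_{\tau\tau}-U_{xx}=VU$, where $V(x):=c_0+\frac12-\frac{x^2}4$. By d'Alembert's formula,
$$U(\tau,x)=\frac12\int_{x-\tau}^{x+\tau}e^{-z^2/4}\chi(z)\,dz+\frac12\int_0^\tau\!\!\int_{|z-x|\le\tau-\tau'}V(z)U(\tau',z)\,dz\,d\tau' .$$
Picard iteration of this Volterra equation converges to $U$ on every backward triangle. Therefore:

- $U(\tau,x)=0$ if $\chi=0$ on $[x-\tau,x+\tau]$.
- $U(\tau,x)\ge0$ if $\chi\ge0$ and $V\ge0$ on that interval.

Note that $V>0$ on $[b-4,b+4]$.

Fix a nonzero smooth function $\vartheta\ge0$ supported in $(0,\zeta/2)$, and let $\beta_q:=\int\vartheta S_q$. Then $\beta_0>0$. For $q>c_0$ we have $S_q(\tau)=\sin(\tau\sqrt{q-c_0})/\sqrt{q-c_0}$, so $\beta_q$ decays faster than any power of $q$. Define
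$$\mathcal B\chi:=\sum_q\beta_q\hat\chi_qh_q=e^{x^2/4}\int\vartheta(\tau)U(\tau,x)\,d\tau .$$
By the two properties above, $\mathcal B$ maps $C_c^\infty$ to itself and enlarges supports by at most $\zeta/2$. It also preserves nonnegativity for functions supported in $[b-3,b+3]$.

Now let
$$s:=\beta_0^{-2}\sum_q\beta_q^2\hat\mu_qh_q .$$
This function is smooth, and for every $\chi\in C_c^\infty$,
$$\int s\chi\,p\,dx=\beta_0^{-2}\int(\mathcal B^2\chi)\,p\,d\mu .$$
We evaluate the right side for three kinds of test functions.

- If $\chi$ is supported in $(-\infty,b-\zeta)$, it is $0$.
- If $\chi$ is supported in $(b+\zeta,\infty)$, then $\mu$ is Lebesgue measure on the support of $\mathcal B^2\chi$. So it is $\hat\chi_0=\int\chi\,p$.
- If $\chi\ge0$ is supported in $[b-2,b+2]$, it is nonnegative.

Thus $s=0$ below $b-\zeta$, $s=1$ above $b+\zeta$, and $s\ge0$. By (3), $F_q=(\beta_q\hat\mu_q/\beta_0)^2$. Infinitely many of these are nonzero, because $s$ is not a polynomial. ∎

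## C Analysis of Gradient Descent

In this section, constants may depend on $b$ and $s$.

### C.1 Linear Response

Let $v_t:=n\sum_{t'<t}\|\alpha_{t'}\|_n$. For $R\in(0,1]$, let $D_{ij}(R):=R$ if $s$ is Lipschitz. Otherwise let
$$D_{ij}(R):=\min\Big\{1,\ R\big/\sqrt{1-\rho_{ij}^2}\Big\},$$
which equals $1$ when $|\rho_{ij}|=1$. In both cases $D_{ij}(R)\ge R$. Put $D(R)^2:=n^{-2}\sum_{i,j}D_{ij}(R)^2$.

**Lemma C.1 (Linear response).** *Fix the inputs, $\epsilon\in(0,1]$ and $v\in[1,\sqrt k]$. With probability at least $1-\exp(Cn\log(3/\epsilon)-c\epsilon^2v\sqrt k)$, every sequence of updates (2) satisfies*
$$\|f_t-f_0-\mathbf K\theta_t\|_n\le Cv\big(\epsilon+D(v/\sqrt k)\big)\qquad\text{whenever }v_t\le v.$$

*Proof.* Write $R:=v/\sqrt k$, $C_0:=\sup|s|$, $g_{rj}:=g_{rj}(0)$ and $\omega_R(x):=\sup_{|x'-x|\le R}|s(x')-s(x)|$. Fix $i$.

**Step 1: a sandwich.** Let $V_j:=\sum_{t'<t}|\alpha_{t',j}|$. Both $V$ and $\theta_t$ have $\ell_2$ norm at most $v/\sqrt n$, and hence $\ell_1$ norm at most $v$. So no pre-activation moves by more than $C_0R$. It follows that $g_{ri}(t)=g_{ri}+a_r\Delta_r/\sqrt k$, where
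$$\Big|\Delta_r-\sum_j\theta_{t,j}\rho_{ij}s(g_{rj})\Big|\le\sum_jV_j\,\omega_{C_0R}(g_{rj}).$$

Take Euclidean $(\epsilon v/\sqrt n)$-nets of the ball of radius $v/\sqrt n$ and of its nonnegative part, each of size at most $(3/\epsilon)^n$. Let $\theta'$ and $V'$ be the net points closest to $\theta_t$ and $V$. Then $Z_r^-\le\Delta_r\le Z_r^+$, where
$$Z^\pm_r:=\sum_j\theta'_j\rho_{ij}s(g_{rj})\pm\Big(\sum_jV_j'\,\omega_{C_0R}(g_{rj})+3C_0\epsilon v\Big),\qquad|Z_r^\pm|\le6C_0v .$$
We have $f_{t,i}-f_{0,i}=\frac1k\sum_r\Psi_r(\Delta_r)$, where
$$\Psi_r(Z):=\int a_r\sqrt k\,\Big(\mathbf 1\big[g_{ri}+a_rZ/\sqrt k>z\big]-\mathbf 1[g_{ri}>z]\Big)\,\mu(dz).$$
The integrand is nondecreasing in $Z$. So it suffices to control the i.i.d. sums $\sum_r\Psi_r(Z_r^\pm)$ for fixed net points. We treat $Z^+$, as the other case is symmetric.

**Step 2: the mean.** Drop the index $r$. Write $g_j=\rho_{ij}g_i+g_j^\perp$, where $g^\perp$ is independent of $g_i$. For fixed $z$, put $g_j^z:=\rho_{ij}z+g_j^\perp$ and
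$$\tilde Z:=\sum_j\theta_j'\rho_{ij}s(g_j^z)+2\sum_j(|\theta_j'|+V_j')\,\omega_{13C_0R}(g_j^z)+3C_0\epsilon v .$$
Then $|\tilde Z|\le12C_0v$. If $|g_i-z|>12C_0R$, the integrand vanishes at both $Z^+$ and $\tilde Z$. Otherwise $|g_j-g_j^z|\le12C_0R$ for all $j$, which gives $Z^+\le\tilde Z$. So replacing $Z^+$ by $\tilde Z$ can only increase the integrand.

Now $\tilde Z$ is independent of $g_i$. Averaging the integrand over $g_i$ gives $\tilde Z\,p(z')$ for some $z'$ with $|z'-z|\le12C_0R$. For such $z'$, we have $|p(z')-p(z)|\le CRe^{-z^2/4}$.

The Gaussian $g_j^z$ has variance $1-\rho_{ij}^2$, and $s$ is Lipschitz apart from finitely many jumps. Hence $\mathbb E\,\omega_{13C_0R}(g_j^z)\le CD_{ij}(R)$. Integrating over $z$ and applying the Cauchy-Schwarz inequality in $j$, we obtain
$$\frac mk\,\mathbb E\,\Psi(Z^+)\le(\mathbf K\theta')_i+Cv\Big(\epsilon+\Big(\frac1n\sum_jD_{ij}(R)^2\Big)^{1/2}\Big).$$
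Also $|(\mathbf K\theta')_i-(\mathbf K\theta_t)_i|\le M\epsilon v$.

**Step 3: concentration.** We have
$$|\Psi(Z^+)|\le6C_0v+b\sqrt k\,\mathbf 1\big[|g_i-b|\le6C_0R\big].$$
So $|\Psi(Z^+)|\le C\sqrt k$ and $\mathbb E\,\Psi(Z^+)^2\le Cv\sqrt k$. By Bernstein's inequality, $\frac1k\sum_r\Psi_r(Z_r^+)$ exceeds its mean by $\epsilon v$ with probability at most $\exp(-c\epsilon^2v\sqrt k)$. Take a union bound over the net points, the two signs and $i$. Then take the root mean square over $i$. ∎

### C.2 Putting It All Together

Let $A:=\mathbf K/n$, so that $\|A\|\le\|A\|_F\le M$. Put $x_t:=e_0+\mathbf K\theta_t$ and $\xi_t:=e_t-x_t$. Lemma C.1 bounds $\xi_t$. For gradient descent,
$$x_{t+1}=(I-\eta A)x_t-\eta A\xi_t,\qquad v_{t+1}=v_t+\eta\|e_t\|_n .\tag{6}$$
We assume $\eta\le1/M$, so that $I-\eta A\succeq0$.

*Proof of Theorem 1.3.* Constants may now also depend on $\nu$ and $\delta$. Write $K(\rho)=\sum_{q\ge1}K_q\rho^q$, where $K_q=F_{q-1}/P(b)$.

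**Step 1: a negative eigenvalue.** By Lemma B.1, $K_q<0$ for some $q$. Fix $\tau\in(0,1/q)$ so small that
$$\Delta:=\sum_{l=0}^q(-1)^{q-l}\binom qlK(l\tau)=q!\,K_q\tau^q+O(\tau^{q+1})<0 .$$
Fix an integer $N>2M/|\Delta|$, and let $d_0:=2q+2^qN$. Using distinct coordinate vectors $\mathbf e_{j,0}$, $\mathbf e_{j,1}$ and $\mathbf e'_{z,l}$, define the nonnegative unit vectors
$$u_{z,l}:=\sqrt\tau\sum_{j=1}^q\mathbf e_{j,z_j}+\sqrt{1-q\tau}\;\mathbf e'_{z,l},\qquad z\in\{0,1\}^q,\ l\in[N].$$
Give $u_{z,l}$ the sign $(-1)^{\sum_jz_j}$. Two distinct points have inner product $\tau$ times the number of positions in which their strings agree. So the signed sum of $K$ over ordered pairs of distinct points is $2^q(N^2\Delta-NK(q\tau))$.

Choose small disjoint caps around these points. Each has positive measure under $\nu$. On each cap, let $\psi_0$ equal the sign divided by the measure of the cap, and let $\psi_0=0$ elsewhere. The kernel $K$ is continuous on $(-1,1)$, and the pairs within one cap contribute at most $M$. So, as the caps shrink,
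$$\iint\psi_0(u)\psi_0(u')K(\langle u,u'\rangle)\,d\nu\,d\nu\le2^q(N^2\Delta+2NM)+o(1)<0 .$$
Fix such caps, and apply the law of large numbers to the Rayleigh quotient of $(\psi_0(u_i))_i$. It gives a constant $\lambda>0$ such that $\lambda_{\min}(A)\le-2\lambda$ with probability tending to $1$ as $n\to\infty$.

**Step 2: the initial error has an unstable component.** Let $\psi$ be a bottom eigenvector of $A$ with $\|\psi\|_n=1$. Put
$$M_q:=\frac1{n^2}\sum_{i,j}\psi_i\psi_j\rho_{ij}^q\in[0,1],\qquad X:=\frac1n\sum_i\psi_i\,\sigma(g_{1i}(0)).$$
Given the inputs, $\mathbb E X^2=\sum_q\hat\sigma_q^2M_q$ and $\mathbb E|X|^3\le\mathbb E\,\sigma(g)^3$.

Since $\nu$ is atomless, $|\rho_{12}|<1$ almost surely. By dominated convergence and Markov's inequality, there is a constant $\tau'\in(0,1)$ such that, for large $n$,
$$\frac1{n^2}\sum_{i,j}\big(K(\tau'\rho_{ij})-K(\rho_{ij})\big)^2\le\lambda^2$$
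with probability at least $1-\delta/8$. On this event, (3), (4) and the Cauchy-Schwarz inequality give
$$\lambda\le\Big|\sum_qK_q\tau'^qM_q\Big|\le\frac1{P(b)}\sum_{q\ge1}\sqrt q\,\tau'^q|\hat s_{q-1}||\hat\sigma_q|M_q\le C(\mathbb EX^2)^{1/2}.$$

Now $\langle\psi,f_0\rangle/n$ is $k^{-1/2}$ times a sum of $m$ independent copies of $a_1X$. By the Berry-Esseen theorem, $|\langle\psi,e_0\rangle|/n\ge c$ with probability at least $1-\delta/8$, whatever the labels are. By Markov's inequality, $\|e_0\|_n\le C$ with probability at least $1-\delta/8$.

**Step 3: an invariant cone.** At most $M^2/\lambda^2$ eigenvalues of $-A$ are at least $\lambda$. So $[\lambda,2\lambda]$ contains an interval $(\lambda'-\gamma_0,\lambda'+\gamma_0)$ free of eigenvalues of $-A$, where $\gamma_0>0$ is a constant. Let $\Pi$ project onto the eigenvectors of $-A$ with eigenvalue at least $\lambda'+\gamma_0$. Put
$$U_t:=\|\Pi x_t\|_n,\qquad U_t':=\|(I-\Pi)x_t\|_n .$$
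By Step 2, there are constants $B\ge1$ and $B'\ge(B+2)/\lambda$ such that, at $t=0$,
$$U_t'\le BU_t,\qquad\max\{1,v_t\}\le B'U_t .\tag{7}$$

Let $\epsilon':=\min\{1/2,\gamma_0/M\}/B'$. By dominated convergence, $\mathbb E\,D(R)^2\le1/n+o(1)$ as $R\to0$. Apply Lemma C.1 with a small constant $\epsilon$ and all powers of two $v\in[1,\sqrt k]$. For $m\ge Cn^2$, the failure probabilities sum to at most $e^{-n}$. Hence there is a constant $R_0>0$ such that, for large $n$, with probability at least $1-\delta/4$,
$$\|\xi_t\|_n\le\epsilon'\max\{1,v_t\}\qquad\text{whenever }v_t\le R_0\sqrt k .$$

Suppose that (7) holds at time $t$ and $v_t\le R_0\sqrt k$. Then $\|\xi_t\|_n\le\min\{1/2,\gamma_0/M\}\,U_t$, and (6) gives
$$\begin{aligned}U_{t+1}&\ge(1+\eta\lambda'+\eta\gamma_0)U_t-\eta\gamma_0U_t=(1+\eta\lambda')U_t,\\ U'_{t+1}&\le(1+\eta\lambda'-\eta\gamma_0)BU_t+\eta\gamma_0U_t\le B(1+\eta\lambda')U_t,\\ v_{t+1}&\le B'U_t+\eta(B+2)U_t\le B'(1+\eta\lambda)U_t .\end{aligned}$$
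So (7) holds at time $t+1$. We also have
$$\|e_t\|_n\ge U_t/2\ge(1+\eta\lambda)^tU_0/2 .$$
Thus $v_t$ eventually exceeds $R_0\sqrt k$. Let $T$ be the last time with $v_T\le R_0\sqrt k$. Then
$$R_0\sqrt k<v_{T+1}\le2B'U_T\le4B'\|e_T\|_n .$$
Since $k=mP(b)$, the theorem follows. ∎

*Proof of Theorem 1.4.* Take the rule of Lemma B.2. It is Lipschitz, so $K$ is continuous on $[-1,1]$. Its coefficients are nonnegative, so its series converges to $K$ at $\pm1$ too. Hence
$$\mathbf K=\sum_qK_q\,(\rho_{ij}^q)_{ij}$$
is a sum of positive semidefinite matrices. The matrices $(\rho_{ij}^q)_{ij}$ tend to the identity, and infinitely many $K_q$ are positive. Therefore $\lambda>0$.

With probability at least $1-\delta/2$, we have $\|e_0\|_n\le E$ for a constant $E\ge M\ge\lambda$. Apply Lemma C.1 with
$$v:=2E/\lambda,\qquad\epsilon:=C\big(n\log m/(v\sqrt k)\big)^{1/2}.$$
The width condition ensures $v\le\sqrt k$ and $\epsilon\le1$. Here $D(R)=R$. So with probability at least $1-\delta/2$, whenever $v_t\le v$,
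$$\|\xi_t\|_n\le C\big(\epsilon v+v^2/\sqrt k\big)\le\bar\xi:=C\sqrt{n\log m/\lambda}\;m^{-1/4}.$$
For these $t$, (6) gives $\|x_{t+1}\|_n\le(1-\eta\lambda)\|x_t\|_n+\eta M\bar\xi$. Therefore
$$\|e_t\|_n\le(1-\eta\lambda)^t\|e_0\|_n+2M\bar\xi/\lambda ,$$
which is the claimed bound.

It remains to check that $v_t\le v$ for $t\le\log m/(\eta\lambda)$. If this holds at all earlier times, then
$$v_t\le\frac E\lambda+\frac{2M\bar\xi\log m}{\lambda^2}\le\frac{2E}\lambda,$$
where the last step uses $m\ge Cn^2\lambda^{-6}\log^6m$. Induction on $t$ completes the proof. ∎
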